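# A dimension-free efficiency bound for asymptotically unbiased treatment effect estimation with predictive covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Improved doubly robust estimators use predictive covariates to minimize variance within a working model. Neither this optimality nor the semiparametric bound determines the possible gain when there are too many covariates to learn the outcome regression. In this paper, we derive a bound that holds in every dimension, for bounded outcomes under strict overlap. Consider any estimator of the average treatment effect from $n$ units whose bias is $o(n^{-1/2})$ on a neighborhood of the true law. We convert it into a prediction rule trained on $\{1+o(1)\}n$ units with both potential outcomes. The expected variance of the augmented score built from this rule is asymptotically at most the estimator's maximal risk on the neighborhood.

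Cross-fitting gives the converse under two further conditions. The individual effect must be close to a function of the covariates from a class of log-size $o(n)$, and the propensity score must be known or follow a regular parametric model. The best asymptotic variance then equals the best prediction risk at the same sample size, provided that risk is continuous in the sample size ratio. The bias condition is sharp: for every $\beta>0$, there is an example in which a bias of at most $\beta n^{-1/2}$ allows the bound to be beaten on a whole neighborhood.

## 1 Introduction

Covariates that predict the outcome without affecting treatment are not needed to identify the average treatment effect (ATE), but they lower its semiparametric efficiency bound (Hahn, 1998, 2004). Luo et al. (2024), building on Cao et al. (2009), show how to obtain a gain from such covariates when the outcome model is misspecified. They choose the working parameters of the augmented inverse probability weighted (AIPW) estimator (Robins et al., 1994) to minimize its variance; see also Rubin and van der Laan (2008). With a correct propensity score and nested working models of fixed dimension, adding predictive covariates never increases the asymptotic variance.

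That result compares estimators within one class. The underlying question is how much any valid estimator can gain. Hahn's bound answers it when the outcome regression can be learned, but it may otherwise be far out of reach (Robins and Ritov, 1997). Incomplete covariates, which motivate Luo et al. (2024), lead quickly to this situation. A modest number of them can generate as many missingness patterns as there are units.

Much is known about particular estimators with many covariates. Wager et al. (2016) show that the precision of regression adjustment is governed by prediction risk. Aronow and Middleton (2013) and Wu and Gagnon-Bartsch (2018) construct unbiased adjustments, and Lei and Ding (2021) analyze least squares in growing dimension. Less is known in the converse direction. Klaassen (1987) shows that, in a fixed model, asymptotically linear estimation requires consistent estimation of the influence function. The closest work is Spiess (2018), who represents exactly unbiased estimators as sample-splitting procedures and relates their optimal choice to out-of-sample prediction. Exact unbiasedness, however, excludes most estimators in use, including least squares and improved doubly robust estimators.

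We prove a converse for estimators whose bias is merely negligible relative to $n^{-1/2}$. It also applies to uniformly asymptotically normal estimators. Outcomes are bounded and overlap is strict, but the covariates and the outcome regression are unrestricted. The result loses no constant factor in either the variance or the sample size. This is essential when dimension is proportional to sample size, because doubling the sample then changes the attainable variance to first order. For treatment effects of low complexity we prove a matching upper bound. We also show that the bias restriction cannot be relaxed. In classical theory, the bound for regular estimators is also a local minimax bound for all estimators (Hájek, 1972). Here that equivalence fails.

Section 2 gives the set up. Sections 3 and 4 establish the bound with known and estimated propensity scores. Section 5 treats non-negligible bias, and Section 6 discusses limitations. All proofs are in the supplementary material.

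## 2 Set up

### 2.1 Notation and assumptions

Let $Z$ be a binary treatment, $X$ the confounders and $W$ the predictive covariates as recorded, including any missingness indicators. Write $V=(X,W)$. It takes values in a standard Borel space that may change with $n$. We call $U=(V,Y_0,Y_1)$ a *complete record* and denote its law by $P$. The data are $n$ independent copies of $O=(V,Z,Y)$, where $Y=Y_Z$. The individual effect is $\Delta=Y_1-Y_0$, and the ATE is $\tau(P)=E_P\Delta$.

**Assumption 1.** (i) $Z\perp\!\!\!\perp (W,Y_0,Y_1)\mid X$. (ii) $e(X)=\mathrm{pr}(Z=1\mid X)\in[\kappa,1-\kappa]$ everywhere, for a fixed $\kappa>0$. (iii) $Y_0,Y_1\in[0,1]$.

All laws below satisfy Assumption 1. Except in Section 4, the function $e$ is fixed and known. For an estimator $T$, define
$$
\mathcal B_n(T;P)=\sqrt n\,|E_PT-\tau(P)|,\qquad \mathcal R_n(T;P)=nE_P\{T-\tau(P)\}^2 .
$$

### 2.2 Learning from predictive covariates

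Let $\omega=e(1-e)$ and $Y^*=(1-e)Y_1+eY_0$. Two outcome working models $Q_1,Q_0$ enter the AIPW score only through $Q=(1-e)Q_1+eQ_0$. The score is
$$
\varphi(O;Q)=\frac{(Z-e)\{Y-Q(V)\}}{\omega}=\Delta+\frac{(Z-e)\{Y^*-Q(V)\}}{\omega},
$$
as can be checked separately for $Z=0$ and $Z=1$. It has mean $\tau(P)$ and variance
$$
\Sigma(Q;P)=\mathrm{var}_P(\Delta)+E_P\frac{\{Y^*-Q(V)\}^2}{\omega}. \tag{1}
$$
Luo et al. (2024) minimize (1) over a working model. The minimum over all $Q$ is Hahn's bound.

A *learner* maps independent complete records, and possibly auxiliary randomness, to a function $\hat Q$ with values in $[0,1]$. Its *prediction risk* is $E_P\Sigma(\hat Q;P)$. When there is no treatment effect, this is the ordinary weighted out-of-sample squared error for predicting $Y$ from $V$.

### 2.3 Families of laws and effect conditions

Define the distance between two complete records to be one if their covariates differ, and $\max_z|y_z-y_z'|$ otherwise. Let $\mathrm{dist}(P,P')$ be the infimum of the expected distance over couplings. It is at most the total variation distance.

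Let $\mathcal G_n$ be any nonempty family of laws. Let $\mathcal G_n^\epsilon$ consist of the laws at distance less than $\epsilon$ from a member of $\mathcal G_n$. We measure risk against a benchmark $b_n(P)$ that is bounded and Lipschitz in this distance, uniformly in $n$. Two examples are $b_n=0$ and $b_n(P)=\inf_{Q\in\mathcal Q_n}\Sigma(Q;P)$, where $\mathcal Q_n$ is any $[0,1]$-valued working model.

The best prediction risk with $cn$ records is
$$
\Pi(c)=\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ \inf_{\hat Q}\ \sup_{P\in\mathcal G_n^\epsilon}\{E_P\Sigma(\hat Q;P)-b_n(P)\}, \tag{2}
$$
where the learners use $\lfloor cn\rfloor$ records. The function $\Pi$ is nonincreasing, so it has one-sided limits and at most countably many jumps. The best estimation risk is
$$
\Sigma_*^{\rm fps}=\lim_{\epsilon\downarrow0}\ \inf_{(T_n)}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal G_n^\epsilon}\{\mathcal R_n(T_n;P)-b_n(P)\}. \tag{3}
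$$
The infimum is over sequences with $\sup_{P\in\mathcal G_n^\epsilon}\mathcal B_n(T_n;P)\to0$, and "fps" indicates a fixed propensity score. The next assumption is used only for upper bounds.

**Assumption 2.** There are finite sets $\mathcal F_n$ of functions of $V$ with values in $[-1,1]$ such that $\log|\mathcal F_n|=o(n)$ and
$$
\sup_{P\in\mathcal G_n}\min_{f\in\mathcal F_n}E_P|\Delta-f(V)|\to0 .
$$

This covers zero and constant effects, and effects in any fixed class that is totally bounded in the supremum norm. It imposes no model on the dependence of $Y_0$ on the covariates.

## 3 Efficiency bound with fully known propensity score

### 3.1 General strategies

One might hope to improve on AIPW by giving more weight to units whose outcomes happen to be predicted well. With many equally likely strata, for example, one could favor units in strata that are well represented in the sample. Our first theorem shows that no such device can beat prediction if the bias is to remain negligible near the true law.

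**Theorem 1.** *Under Assumption 1, for every $\epsilon\in(0,1)$ and $B\ge1$ there are $\beta>0$ and $n_0$, depending only on $(\epsilon,B,\kappa)$, with the following property. For every $n\ge n_0$ and every estimator $T$ based on $n$ observations, there is a learner $\hat Q$ based on $\lfloor(1+\epsilon)n\rfloor$ complete records such that*
$$
E_P\Sigma(\hat Q;P)\le \sup_{P':\,\mathrm{TV}(P,P')\le\epsilon}\mathcal R_n(T;P')+\epsilon \tag{4}
$$
*for every $P$ for which $\mathcal B_n(T;P')\le\beta$ and $\mathcal R_n(T;P')\le B$ throughout that total variation ball.*

The learner does not depend on $P$, and the constants do not depend on the covariate space. To predict at $v$, the learner adds an artificial unit with covariates $v$ and outcome zero to a slightly perturbed sample. It then records how $T$ changes when that unit's treatment is switched.

The main step is an approximate form of the completeness argument of Halmos (1946). We perturb the law by adding order $n$ random atoms, each of mass of order $1/n$. Small bias under these laws forces the low-order components of $T$, averaged over treatment assignments, to agree approximately with those of the sample mean of $\Delta$. Slight subsampling suppresses the remaining components. Each outcome must therefore enter with approximately its inverse probability weight, and only the prediction is left free.

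### 3.2 Comparative analysis of estimation and prediction

**Theorem 2.** *Under Assumption 1, $\Pi(1+)\le\Sigma_*^{\rm fps}$. If Assumption 2 also holds, then*
$$
\Pi(1+)\le\Sigma_*^{\rm fps}\le\Pi(1-),
$$
*and the upper bound is achieved, in the sense of (3), by exactly unbiased cross-fitted AIPW estimators. In that case $\Sigma_*^{\rm fps}=\Pi(1)$ if $\Pi$ is continuous at one.*

Take the benchmark to be the smallest variance in a working model. Under Assumptions 1 and 2 and continuity of $\Pi$, the unavoidable excess over the variance targeted by Luo et al. (2024) is then exactly the minimax excess prediction risk for that model.

The lower bound also applies to estimators justified only by a normal approximation.

**Corollary 1.** *Suppose Assumption 1 holds. Suppose that, for some $\epsilon>0$ and bounded numbers $\sigma_n^2(P)$, the bounded Lipschitz distance between the law of $\sqrt n\{T_n-\tau(P)\}$ and $N\{0,\sigma_n^2(P)\}$ tends to zero uniformly on $\mathcal G_n^\epsilon$. Then*
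$$
\limsup_{n\to\infty}\sup_{P\in\mathcal G_n^\epsilon}\{\sigma_n^2(P)-b_n(P)\}\ge\Pi(1+).
$$

**Example 1.** Let $e=1/2$, and let $V$ be uniform on $p_n$ categories, such as missingness patterns, with $n/p_n\to a\in(0,\infty)$. Fix $r\in(0,1)$. Let $\mathcal G_n$ contain the laws with $Y_0=Y_1\in\{0,1\}$ whose category means $\mu_j$ satisfy $p_n^{-1}\sum_j(2\mu_j-1)^2=r$. Hahn's bound is $1-r$. With $b_n=0$, the attainable bound is
$$
\Sigma_*^{\rm fps}=(1-r)\left\{1+E\frac{r}{1-r+rN}\right\},\qquad N\sim\mathrm{Poisson}(a). \tag{5}
$$
For $r=1/2$ and $a=1$, the constant working model $Q=1/2$ has variance $1$ and Hahn's bound is $0.5$. The value of (5) is $1-\exp(-1)/2\approx0.816$.

## 4 Efficiency bound with estimated propensity score

Suppose now that the propensity score is $e(X;\alpha)$ with $\alpha$ unknown. Write $\dot e$ for its gradient in $\alpha$.

**Assumption 3.** The parameter $\alpha$ ranges over a ball of fixed dimension and radius centered at $\alpha_0$. On this ball, $e(x;\alpha)\in[\kappa,1-\kappa]$, and its first two derivatives in $\alpha$ are uniformly bounded. For some $\epsilon_0>0$, uniformly in $n$, $P\in\mathcal G_n^{\epsilon_0}$ and $\|\alpha-\alpha_0\|\le\epsilon_0$:

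(i) the eigenvalues of $\mathcal H=E(\dot e\dot e^{\rm T}/\omega)$ are bounded away from zero;

(ii) for each $m$, some estimator based on $m$ observations takes values in the ball and satisfies $E\|\hat\alpha-\alpha\|^4\le C/m^2$.

Compute $\Pi$ and $\Sigma_*^{\rm fps}$ at $\alpha_0$. Define $\Sigma_*^{\rm eps}$ as in (3), with the supremum and the bias condition also taken over $\|\alpha-\alpha_0\|\le\epsilon$. As in other local minimax problems, estimators may use the center $\alpha_0$ but not the true value $\alpha$.

**Theorem 3.** *Under Assumptions 1–3,*
$$
\Pi(1+)\le\Sigma_*^{\rm fps}\le\Sigma_*^{\rm eps}\le\Pi(1-).
$$

Thus, when $\Pi$ is continuous at one, estimating the propensity score leaves the bound unchanged.

## 5 Estimators with non-negligible bias

It is natural to expect that the bias condition in (3) could be removed, since the risk is already maximized over a neighborhood. This is false.

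**Theorem 4.** *Let $\beta>0$ and $c>1$, and take $e=1/2$ and $b_n=0$. There are families $\mathcal G_n$ of laws with $Y_0=Y_1\in\{0,1\}$, a number $\epsilon>0$, and estimators $T_n$ such that $\mathcal B_n(T_n;P)\le\beta$ for every law $P$ and*
$$
\limsup_{n\to\infty}\sup_{P\in\mathcal G_n^\epsilon}\mathcal R_n(T_n;P)<\Pi(c)\le\Sigma_*^{\rm fps}.
$$

A bias that is an arbitrarily small multiple of $n^{-1/2}$ can therefore be worth more than multiplying the learner's sample size by any prescribed factor. In the construction, a rare coincidence in the sample reveals the outcomes on a random subpopulation. That subpopulation supplies a very precise estimate, which is usually almost unbiased. A nearby law can corrupt this estimate by planting further coincidences, but planting many makes prediction easier.

## 6 Discussion

In this paper, we have identified the efficiency bound for asymptotically unbiased estimators with a prediction risk, under Assumptions 1 and 2 and continuity of $\Pi$. This supports the principle of minimizing the AIPW variance beyond the class in which it was proposed, provided that the variance is minimized out of sample.

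Several limitations remain. Without Assumption 2 we prove only the lower bound. Its learner sees both potential outcomes, and we do not determine the exact bound under complex effect heterogeneity. The tolerance $\beta$ in Theorem 1 is very small, so the theorem is mainly of asymptotic use. The attaining estimators need a nearly minimax learner for the family considered, and we make no claim about computing one. Finally, the example in Theorem 4 is artificial and its gain is small. Whether such a gain occurs in familiar regression models is left open.

# Supplementary Material

## S1 The proof of Theorem 1

### S1.1 Preliminaries

For a measure $\nu$, write $\nu(h)=\int h\,d\nu$, and let $|\nu|$ be its total mass. For random variables, $\|\cdot\|$ is the $L^2$ norm. Let $\eta$ be a Poisson process with finite intensity $\mu$. We use the marking and thinning theorems and the following facts (Last and Penrose, 2011, 2017).

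**(P1)** Every $F(\eta)\in L^2$ has an orthogonal expansion $F=\sum_{k\ge0}F_k$. Here $F_k=I_k^\eta(g_k)$ is the multiple Wiener–Itô integral of a symmetric kernel, and $\|I_k^\eta(g)\|^2=k!\,\mu^{\otimes k}(g^2)$.

**(P2)** For bounded $h$,
$$
\mathcal E_\eta(h):=\exp\{-\mu(h)\}\prod_{u\in\eta}\{1+h(u)\}=\sum_{k\ge0}I_k^\eta(h^{\otimes k})/k!.
$$
The kernels $h^{\otimes k}$ span a dense subspace of the symmetric kernels.

**(P3)** If $\nabla_uF=F(\eta+u)-F(\eta)$ is square integrable in $(\eta,u)$, then $\nabla_uF=\sum_{k\ge1}kI_{k-1}^\eta\{g_k(u,\cdot)\}$.

**(P4)** For $h\ge0$, $E\sum_{u\in\eta}h(u,\eta-u)=E\int h(u,\eta)\,d\mu(u)$.

Fix $\delta,\lambda\in(0,1/4]$, and put $\pi=\delta\exp(-\lambda)$. Draw a Poisson process $\Lambda$ of *atoms* with intensity $(\delta/\lambda)\mu$. Given $\Lambda$, draw a Poisson sample with intensity
$$
\nu=(1-\pi)\mu+\lambda\Lambda .
$$
Thus each atom is copied a $\mathrm{Poisson}(\lambda)$ number of times.

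Let $D$ contain the points drawn from $(1-\pi)\mu$ and the atoms copied exactly once. Let $M$ contain the atoms copied at least twice, marked by their multiplicities. Then $D$ and $M$ are independent Poisson processes. Their intensities are $\mu$ and $(\delta q/\lambda)\mu$, where $q=\mathrm{pr}\{\mathrm{Poisson}(\lambda)\ge2\}\le\lambda^2/2$.

**Lemma S1.** *Let $F=F(D,M)\in L^2$ and $\bar F=E(F\mid D)$. For every $k\ge1$,*
$$
\|\bar F_k\|\le\Big(\frac{2}{\delta\lambda}\Big)^{k/2}\|E(F\mid\Lambda)\|+\{(1+\lambda/\delta)^k-1\}^{1/2}\|F\| .
$$

*Proof.* Given $(D,M)$, each point of $D$ is an atom independently with probability $\pi$. Every point of $M$ is an atom, and the uncopied atoms form an independent Poisson process. Hence
$$
E\{\mathcal E_\Lambda(h)\mid D,M\}=\mathcal E_D(\pi h)\,\mathcal E_M(h).
$$
By (P2), for every symmetric square integrable kernel $g$,
$$
E\{I_k^\Lambda(g)\mid D,M\}=I_k^{D\sqcup M}(w^{\otimes k}g),
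$$
where $w=\pi$ on the space of $D$ and $w=1$ on the space of $M$.

Take $G=I_k^D(g)$ with $\|G\|=1$. Put $\tilde G=\pi^{-k}I_k^\Lambda(g)$ and $G'=E(\tilde G\mid D,M)$. Since $E\,\mathcal E_M(h)=1$, we have $E(G'\mid D)=G$. By (P1) and $\exp(2\lambda)\le2$,
$$
\|\tilde G\|^2=\Big(\frac{\delta}{\lambda\pi^2}\Big)^k\le\Big(\frac2{\delta\lambda}\Big)^k,\qquad
\|G'-G\|^2=\Big(1+\frac{\delta q}{\lambda\pi^2}\Big)^k-1\le(1+\lambda/\delta)^k-1 .
$$
Finally,
$$
E(\bar FG)=E\{E(F\mid\Lambda)\tilde G\}-E\{F(G'-G)\}.
$$
Apply the Cauchy–Schwarz inequality and maximize over $G$. ∎

### S1.2 The formal proof of Theorem 1

Constants $C$ depend only on $(B,\kappa)$. Let $\delta\le\epsilon/5$, to be fixed at the end, and put $s=1/(1+\delta)$. Choose, in this order:

- $K$ such that $ks^{k-1}\le\delta^3$ for all $k>K$;
- $\lambda\le\delta^3$ such that $K^2\{(1+\lambda/\delta)^K-1\}\le\delta^3$;
- $\beta$ such that $K^2\beta^2\{2/(\delta\lambda)\}^K\le\delta^3$.

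Fix $P$ as in the theorem, and let $\bar{\mathcal R}\le B$ be the supremum in (4). All $o(1)$ terms are uniform in $P$, $T$, $e$ and the covariate space.

**Step 1: a random law near $P$.** Clip $T$ to $[-2,2]$. This does not increase its risk. It changes the mean by at most $E(T-\tau)^2\le B/n$. For a data set with at least $n$ points, let $T^\circ$ be the average of the clipped estimator over ordered subsamples of size $n$ and over any auxiliary randomness. For smaller data sets, put $T^\circ=0$.

Obtain $P_0$ from $P$ by setting $Y_0$, or $Y_1$, or both to zero, each with probability $\delta/3$. Apply the construction of Section S1.1 with $m=(1+\delta)n$ and $\mu=mP_0$. Assign treatments independently to all sampled records, including repeated copies, and evaluate $T^\circ$ on the resulting observations.

Write $\bar\nu=\nu/|\nu|$ and $m'=E|\nu|=m(1-\pi+\delta)\ge m$. Except with exponentially small probability, $|\nu|\ge(1+\delta/2)n$ and $\lambda|\Lambda|\le2\delta|\nu|$. In that case $\mathrm{TV}(P,\bar\nu)\le3\delta\le\epsilon$, and the sample has fewer than $n$ points with exponentially small probability. Given $\Lambda$ and the sample size, the records are independent draws from $\bar\nu$. Therefore
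$$
\sqrt n\,\|E(T^\circ\mid\Lambda)-\tau(\bar\nu)\|\le\beta+o(1),\qquad
n\|T^\circ-\tau(\bar\nu)\|^2\le\bar{\mathcal R}+o(1). \tag{S1}
$$

Let $\tau_0=\tau(P_0)$ and $\Delta_0=\Delta-\tau_0$. Then $\tau(\bar\nu)-\tau_0=\lambda\Lambda(\Delta_0)/|\nu|$. Since $\|\lambda\Lambda(\Delta_0)\|^2\le\lambda\delta m$ and $|\nu|\ge(1-\delta)m$, we have $n\|\tau(\bar\nu)-\tau_0\|^2\le\lambda$. For large $n$, it follows that
$$
m\|T^\circ-\tau_0\|^2\le\bar{\mathcal R}+C\delta. \tag{S2}
$$

**Step 2: small bias determines the weight of each outcome.** Let $S=E(T^\circ\mid D,M)$ and $\chi=m\exp(\lambda)/m'=1+O(\lambda)$. Put
$$
F=\sqrt n\{S-\tau_0-\chi D(\Delta_0)/m\}.
$$
By (S2), $\|F\|\le C$. Moreover, $E\{\chi D(\Delta_0)/m\mid\Lambda\}=\lambda\Lambda(\Delta_0)/m'$. Both $\lambda\Lambda(\Delta_0)$ and $|\nu|-m'$ have $L^4$ norm $O(\sqrt n)$, so replacing $m'$ by $|\nu|$ changes this ratio by $O(1/n)$ in $L^2$. Thus (S1) gives $\|E(F\mid\Lambda)\|\le2\beta$ for large $n$.

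Lemma S1 and the choice of constants now yield
$$
\sum_{k\ge1}ks^{k-1}\|\bar F_k\|^2\le C\delta^3. \tag{S3}
$$

Realize $D$ by retaining each point of a Poisson process $D^+$ with probability $s$, where $D^+$ has intensity $\mu/s$ and $(D^+,D)$ is independent of $M$. By (P2), $E\{I_k^D(g)\mid D^+\}=s^kI_k^{D^+}(g)$. Conditioning on $D^+$ therefore multiplies the squared norm of a component of order $k$ by $s^k$.

Define $\rho(u)=(m/\sqrt n)E(\nabla_u\bar F\mid D^+)$. The differences $\nabla_u\bar F$ are bounded, so (P3) and (S3) give
$$
E\int\rho^2\,dP_0=\frac mn\sum_{k\ge1}ks^{k-1}\|\bar F_k\|^2\le C\delta^3. \tag{S4}
$$

For an observation $o=(v,z,y)$, add $o$ to the data and average $T^\circ$ over the treatments of the records in $(D,M)$. Call the result $t(o;D,M)$, and let $t^+(o)=E\{t(o;D,M)\mid D^+\}$. For $u=(v,y_0,y_1)$,
$$
\rho(u)=m\{e\,t^+(v,1,y_1)+(1-e)t^+(v,0,y_0)\}-\chi(y_1-y_0)+\text{a term free of }u .
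$$
Set
$$
a(u;D,M)=m\{t(v,1,y_1;D,M)-t(v,0,y_0;D,M)\}.
$$
Let $a^+(u)$ be its conditional mean given $D^+$, and let $Q^\circ(v)=-\omega\,a^+(v,0,0)$. Taking differences of $\rho$ gives the identity
$$
a^+(u)=\frac{\chi y^*-Q^\circ(v)}{\omega}
+\frac{\rho(u)-\rho(v,y_0,0)}{e}-\frac{\rho(u)-\rho(v,0,y_1)}{1-e}.
$$
The law $P_0$ dominates $(1-\delta)P$. It also dominates $\delta/3$ times each of the three zeroed versions of $P$. Hence (S4) implies
$$
E\int\Big\{a^+(u)-\frac{y^*-Q^\circ(v)}{\omega}\Big\}^2dP(u)\le C\delta^2. \tag{S5}
$$

**Step 3: the variance bounds the prediction risk.** Given $(D,M)$, the variables $(Z_i-e_i)/\sqrt{\omega_i}$ for records $u_i\in D$ are orthonormal. The coefficient of $T^\circ$ on the $i$th is $\sqrt{\omega_i}\,a(u_i;D-u_i,M)/m$. Bessel's inequality, (P4) and (S2) give
$$
m\,\mathrm{var}(S)+E\int\omega\,a(u;D,M)^2\,dP_0(u)\le\bar{\mathcal R}+C\delta. \tag{S6}
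$$
The first-order component of $E(S\mid D)$ is $\chi D(\Delta_0)/m+\bar F_1/\sqrt n$. By (S3),
$$
m\,\mathrm{var}(S)\ge\mathrm{var}_{P_0}(\Delta)-C\delta\ge\mathrm{var}_P(\Delta)-C\delta .
$$
In (S6), use Jensen's inequality to replace $a$ by $a^+$, and use $P_0\ge(1-\delta)P$. Together with (S5), this proves
$$
E\,\Sigma(Q^\circ;P)\le\bar{\mathcal R}+C\delta .
$$

**Step 4: the learner.** The function
$$
Q(v;M)=-\omega\,E\{a((v,0,0);D,M)\mid D^+,M\}
$$
is an average over thinning, subsampling, treatment assignments and the randomness of $T$. It can be computed from $(D^+,M)$ without knowing $P$. Its conditional mean given $D^+$ is $Q^\circ$. By (S6), Jensen's inequality and the domination used above, $E\int Q(v;M)^2\,dP\le C/\delta$.

Average $Q(v;M)$ over $J=\lceil\delta^{-3}\rceil$ independent copies of $M$. The mean squared distance from this average to $Q^\circ$ is at most $C\delta^2$. Clip the average to $[0,1]$, which cannot increase (1), and call the result $\hat Q$.

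The process $D^+$ and the copies of $M$ can be simulated from independent draws from $P$. The number of draws required is Poisson, with mean at most
$$
m/s+Jm\delta\lambda/2\le(1+4\delta)n .
$$
It exceeds $\lfloor(1+\epsilon)n\rfloor$ with probability $o(1)$, and in that case the learner returns $1/2$. Thus $E_P\Sigma(\hat Q;P)\le\bar{\mathcal R}+C\delta+o(1)$. Choose $\delta$ with $C\delta\le\epsilon/2$, and then choose $n_0$. ∎

## S2 The proof of Theorem 2

### S2.1 The lower bound

Fix $\epsilon>0$ and a sequence admissible in (3) whose limit superior $L$ is finite. Its risks on $\mathcal G_n^\epsilon$ are eventually bounded. Fix $c>1$ and $0<\eta<\min(\epsilon/2,c-1,1)$.

For $P\in\mathcal G_n^{\epsilon/2}$, the total variation ball of radius $\eta$ lies in $\mathcal G_n^\epsilon$. On this ball the risk is at most $b_n(P)+L+C\eta+o(1)$, and the scaled bias tends to zero. Theorem 1, applied with radius $\eta$, gives $\Pi(c)\le L+(C+1)\eta$. Let $\eta\downarrow0$, take the infimum over sequences, and then let $\epsilon\downarrow0$ and $c\downarrow1$.

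### S2.2 The upper bound

Fix $c<1$, an integer $K>1/(1-c)$, and $\eta>0$. Choose $\epsilon_1>0$ and learners based on $\lfloor cn\rfloor$ records whose risk on $\mathcal G_n^{\epsilon_1}$ is eventually at most $b_n+\Pi(c)+\eta$. Let $P\in\mathcal G_n^\epsilon$ and $\zeta=\epsilon^{1/8}$, with $\epsilon$ small enough that $\epsilon+3\zeta<\epsilon_1$.

**Construction.** Reserve a pilot sample of size $n_1=o(n)$ with $\log(2|\mathcal F_n|)=o(n_1)$. On it, choose $\hat f\in\mathcal F_n$ by least squares, using the response $\varphi(O;0)$. Since $E\{\varphi(O;0)\mid U\}=\Delta$, the population criterion is $E(\Delta-f)^2$ plus a constant. Hoeffding's inequality and Assumption 2 give
$$
E\{\Delta-\hat f(V)\}^2\le C\epsilon+o(1).
$$
For large $n$, the conditional mean of $|\Delta-\hat f(V)|$ given the pilot is therefore at most $\zeta^2$, except with probability $C\zeta^2$. Call such a pilot *good*.

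For each remaining unit, draw an independent uniform variable $\xi$ on $[0,1]$ and put
$$
A=\zeta\big\lfloor\{Y-Z\hat f(V)\}/\zeta+\xi\big\rfloor,\qquad
\hat U=(V,[A],[A+\hat f(V)]),
$$
where $[\cdot]$ clips to $[0,1]$. Split $n'=n-o(n)$ of these units into $K$ equal folds. Train $\hat Q_k$ on $\lfloor cn\rfloor$ of the records $\hat U$ outside fold $k$. Let $T_n$ be the average of $\varphi(O_i;\hat Q_{k(i)})$, where $k(i)$ is the fold of unit $i$.

This estimator is exactly unbiased. Treating each fold separately shows that its risk given any pilot is at most $CK$.

**Risk.** Condition on a good pilot, and let $\hat P$ be the law of $\hat U$. Since $Y-Z\hat f=Y_0+Z(\Delta-\hat f)$, the expected distance between $U$ and $\hat U$ is at most $3\zeta$. Hence $\hat P\in\mathcal G_n^{\epsilon_1}$.

Define $\tilde U$ in the same way as $\hat U$, with $Y_0$ in place of $Y-Z\hat f$. The random rounding gives $\mathrm{pr}(\hat U\ne\tilde U)\le\zeta$, while $E(Z\mid\tilde U)=e$. With $\bar e=E(Z\mid\hat U)$, it follows that
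$$
E|\bar e-e|=\sup_{|h|\le1}E\{(Z-e)h(\hat U)\}\le2\zeta .
$$

Let $\hat\Delta$ and $\hat Y^*$ be computed from $\hat U$. For every fixed bounded $Q$, write
$$
\varphi(O;Q)-\tau(P)=(\hat\Delta-E\hat\Delta)+\frac{(Z-\bar e)(\hat Y^*-Q)}{\omega}+\mathrm{rem}(Q). \tag{S7}
$$
The remainder has mean zero and second moment at most $C\zeta$. By conditioning on the training data of each fold, its overall average has second moment at most $CK\zeta/n'$.

Given all the records $\hat U_i$ and the learners' randomness, the fitted functions are fixed. The treatments are then independent with means $\bar e_i$. Consequently, $n'$ times the second moment of the average of the first two terms in (S7) is
$$
\mathrm{var}(\hat\Delta)+E\frac{\bar e(1-\bar e)(\hat Y^*-\hat Q)^2}{\omega^2}
\le E_{\hat P}\Sigma(\hat Q;\hat P)+C\zeta .
$$

Using the Lipschitz property of $b_n$ and adding the contribution of bad pilots, we obtain
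$$
\mathcal R_n(T_n;P)\le b_n(P)+\Pi(c)+\eta+CK\sqrt\zeta+o(1),
$$
uniformly on $\mathcal G_n^\epsilon$. Let $\epsilon\downarrow0$, then $\eta\downarrow0$, and then $c\uparrow1$. ∎

## S3 The proof of Corollary 1

Let $H_n$ be the sample mean of $\varphi(O;0)$. Put $G_n=\sqrt n(H_n-\tau)$ and $A_n=\sqrt n(T_n-\tau)$. The fourth moments of $G_n$ are uniformly bounded. By the uniform normal approximation, we can choose $L_n\to\infty$ so slowly that $E\min(|A_n|,L_n)^4$ is also uniformly bounded.

Let $T_n'$ be the projection of $T_n$ onto $[H_n-L_n/\sqrt n,\,H_n+L_n/\sqrt n]$. Then $\mathrm{pr}(T_n'\ne T_n)\to0$ uniformly, and
$$
\sqrt n\,|T_n'-\tau|\le2|G_n|+\min(|A_n|,L_n).
$$
Uniform integrability gives $\mathcal B_n(T_n';P)=o(1)$ and $\mathcal R_n(T_n';P)=\sigma_n^2(P)+o(1)$ on $\mathcal G_n^\epsilon$. Apply Theorem 2. ∎

## S4 The proof of (5)

Write $S=2Y^*-1$, $h=2Q-1$ and $\theta_j=2\mu_j-1$. Then $\Sigma(Q;P)=\mathrm{var}(\Delta)+E(S-h)^2$. If category $j$ contains $N_j$ training records, use
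$$
\hat h(j)=\frac{r\sum_{i:V_i=j}S_i}{1-r+rN_j}.
$$
Under a law in $\mathcal G_n$, its mean squared error for $\theta_j$, given $N_j$, is
$$
\frac{(1-r)^2\theta_j^2+r^2N_j(1-\theta_j^2)}{(1-r+rN_j)^2}.
$$
The counts have a common law, which converges to $\mathrm{Poisson}(ca)$ when $\lfloor cn\rfloor$ records are used. Average over $j$ and add the noise variance $1-r$. This gives the right side of (5), with $ca$ in place of $a$.

For a law within distance $\epsilon$, couple the training and test records to those from the original law. The original test category is uniform and independent of the training sample. The expected number of training records entering or leaving it is therefore $O(\epsilon)$. So is the expected total change in the outcomes of the records that stay. The risk changes by $O(\epsilon)$, which proves the upper bound on $\Pi(c)$.

For the lower bound, draw the $\mu_j$ independently from the symmetric beta distribution with both parameters equal to $(1-r)/(2r)$. Then $E\theta_j^2=r$, and $\hat h(j)$ is the posterior mean of $\theta_j$. The Bayes risk has the same limit as above.

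Since $p_n^{-1}\sum_j\theta_j^2\to r$ in probability, a vanishing move of the $\theta_j$ toward zero or toward $\pm1$ makes this average equal to $r$. Thus the prior gives probability tending to one to $\mathcal G_n^\epsilon$, for every $\epsilon>0$. The loss is bounded, so the lower bound follows. The resulting function $\Pi$ is continuous, and Theorem 2 applies. ∎

## S5 The proof of Theorem 3

The first inequality is Theorem 2, and the second follows from the definitions. For the third, repeat Section S2.2, using $e(\cdot;\alpha_0)$ to construct $\hat f$ and the learners. Because $\|\alpha-\alpha_0\|\le\epsilon$, the population least squares criterion and (1) change by only $O(\epsilon)$.

At the true parameter $\alpha$, put
$$
\mathcal D(Q)=-E\,\partial_\alpha\varphi(O;Q)=E\{(Y^*-Q)\dot e/\omega\},\qquad
Q^\perp=Q+\mathcal D(Q)^{\rm T}\mathcal H^{-1}\dot e .
$$
This is the projection on the propensity scores used by Cao et al. (2009) and Luo et al. (2024). It satisfies $\mathcal D(Q^\perp)=0$ and $\Sigma(Q^\perp;P)\le\Sigma(Q;P)$. Its coefficient is uniformly bounded for $Q$ with values in $[0,1]$.

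Reserve a second pilot sample whose size diverges and is $o(n)$. Use it to estimate $\alpha$ and to form sample versions of $\mathcal H$ and $\mathcal D(\hat Q_k)$. Truncate the estimated coefficient to a fixed ball containing the true one. This gives bounded functions $\tilde Q_k$ with $\|\tilde Q_k-\hat Q_k^\perp\|_\infty\to0$ in probability, uniformly in $(P,\alpha)$.

Let $T_n(\alpha')$ be the cross-fitted estimator that uses $\tilde Q_k$ and $e(\cdot;\alpha')$. Conditional on both pilots, the analysis of (S7) applies to $T_n(\alpha)$. Passing between $P$ and $\hat P$ changes (1) by $O(\zeta)$, so the risk bound of Section S2.2 holds for $T_n(\alpha)$.

Moreover, $\mathcal D(\tilde Q_k)\to0$ in probability. Conditioning fold by fold shows that $\partial_\alpha T_n(\alpha)\to0$ in probability, and hence in $L^4$ by boundedness. Let $\hat\alpha$ be computed from the full sample. Taylor's theorem and Assumption 3 give
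$$
\|T_n(\hat\alpha)-T_n(\alpha)\|_{L^2}
\le\|\partial_\alpha T_n(\alpha)\|_{L^4}\|\hat\alpha-\alpha\|_{L^4}+C\|\hat\alpha-\alpha\|_{L^4}^2=o(n^{-1/2}).
$$
Since $T_n(\alpha)$ is unbiased, $T_n(\hat\alpha)$ has the required bias and risk. ∎

## S6 The proof of Theorem 4

Write $S=2Y-1$ and $\sigma=2Z-1$. With $h=2Q-1$, the AIPW score is $\sigma(S-h)$.

### S6.1 The family of laws

Let $\ell$ be a large prime and $q=1/\ell$. Let $\mathcal X$ be a vector space over the field with $\ell$ elements, with $n^{3/2}\le|\mathcal X|\le\ell n^{3/2}$. Each affine hyperplane has density $q$, and two distinct ones intersect in density at most $q^2$. List the hyperplanes cyclically as $A_1,\dots,A_{n^2}$. For large $n$, each occurs at most twice as often as the average.

A law in $\mathcal G_n$ is indexed by sign tables $g:\mathcal X\to\{\pm1\}$ and $r_j:A_j\to\{\pm1\}$. Draw $x\in\mathcal X$, $j\le n^2$ and $s\in\{0,1\}$ independently and uniformly. The covariate is
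$$
V=(x,\ j,\ s,\ r_jg^s),
$$
whose last entry is an entire table on $A_j$. Set $Y_0=Y_1=\{1+g(x)\}/2$.

Call two records *matched* if they have the same $j$ and different values of $s$. The product of their tables is $g$ on $A_j$. This is a two-share secret sharing scheme (compare Shamir, 1979).

Put the uniform prior on all tables. Given $\lfloor cn\rfloor$ training records and a test covariate, the test outcome is a fair coin except in two cases. Either its $x$ has been seen before, or $x$ lies in the hyperplane of a matched pair among these records and the test record. The expected number of matched pairs tends to $c^2/4$. Therefore
$$
\Pi(c)\ge1-qc^2/4. \tag{S8}
$$

### S6.2 The estimator

Put $k_0=\lceil q^{-1/3}\rceil$ and $\gamma=1/(80k_0)$. Use three folds of size $m=\lfloor n/3\rfloor$, and let $H_1,H_2,H_3$ be the fold means of $\sigma S$.

Each matched pair in fold 1 supplies a candidate $(A,h)$, where $h$ is the product of its tables. Accept the candidate if at most a fraction $3\epsilon$ of fold 2 has both $x\in A$ and $\mathrm{sign}(S)\ne h(x)$. Keep one accepted candidate for each hyperplane, and let $k$ be the number kept. Let $\mathcal S$ be the set of values of $x$ seen in fold 2. Define $T_3$ on fold 3 as follows.

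- If $k=0$, put $T_3=H_3$.
- If $k\ge k_0$, combine $k_0$ of the tables on the union of their hyperplanes, resolving overlaps in a fixed order. Put $h=0$ elsewhere, and let $T_3$ be the mean of $\sigma(S-h)$.
- If $1\le k<k_0$, choose a kept candidate uniformly at random. Let $\bar\psi$ be the mean of
$$
\psi=\sigma S\,1(x\in\mathcal S)+q^{-1}\sigma\{S-h(x)\}\,1(x\in A\setminus\mathcal S).
$$
Let $T_3$ be the projection of $\bar\psi$ onto $[H_3-\gamma/\sqrt m,\,H_3+\gamma/\sqrt m]$.

The last rule is a limited translation rule in the sense of Efron and Morris (1971). Finally, put $T_n=(H_1+H_2+T_3)/3$. Under every law, $T_3$ is either conditionally unbiased or within $\gamma/\sqrt m$ of $H_3$. Hence $\mathcal B_n(T_n;P)\le\gamma$.

### S6.3 The risk

Let $P'$ be within distance $\epsilon$ of $P\in\mathcal G_n$, and couple their samples record by record. Constants in $O(\cdot)$ may depend on $q$.

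**Validation.** For a fixed candidate, the probability of the event counted in fold 2 is within $2\epsilon$ of the density of $\{x\in A:h(x)\ne g(x)\}$. There are at most $n^2$ candidates. By Hoeffding's inequality, with probability tending to one, every correct table is accepted and every accepted table has error density at most $6\epsilon$. We work on this event. Off it, $m$ times the conditional mean squared error of $T_3$ is at most four.

**Conditional risk.** Condition on folds 1 and 2 and on the random choice of candidate. If $k\ge k_0$, the union has density at least $k_0q-k_0^2q^2/2\ge k_0q/2$. Thus
$$
mE(T_3-\tau)^2\le1-k_0q/2+O(\epsilon). \tag{S9}
$$

If $1\le k<k_0$, then $E\psi^2=O(\epsilon)+o(1)$, because the table is nearly correct and $P'(x\in\mathcal S)\le\epsilon+m/|\mathcal X|$. Moreover, $E\psi=\tau+\theta(A)$, where
$$
\theta(A)=\sum_{x\notin\mathcal S}w_x\{q^{-1}1_A(x)-1\}
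$$
and $w_x$ is the $P'$-integral of $\Delta$ over records with first coordinate $x$.

Let $\xi=\sqrt m(H_3-\tau)$ and $t=\sqrt m\,\theta(A)$, and let $[\cdot]_\gamma$ denote clipping to $[-\gamma,\gamma]$. In $L^2$,
$$
\sqrt m(T_3-\tau)=\xi+[t-\xi]_\gamma+O(\sqrt\epsilon)+o(1).
$$
The clipped term is nonincreasing in $\xi$, and $E\xi=0$. Its covariance with $\xi$ is therefore nonpositive, and for every $t$,
$$
mE(T_3-\tau)^2\le1+\gamma^2+O(\sqrt\epsilon)+o(1). \tag{S10}
$$
This bound also holds when $k=0$ or $k\ge k_0$.

The variable $\xi$ is asymptotically normal with variance $1-O(\epsilon)$. For a standard normal variable, $E\min(|\xi|,\xi^2)>0.68$. Hence, for small $\epsilon$ and large $n$,
$$
E(\xi[\xi]_\gamma)\ge\gamma E\min(|\xi|,\xi^2)\ge\gamma/2 .
$$
Call $A$ *good* if $|t|\le\epsilon^{1/4}$. When a good hyperplane is chosen, (S10) improves to
$$
mE(T_3-\tau)^2\le1+\gamma^2-\gamma+O(\epsilon^{1/4})+o(1). \tag{S11}
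$$

**A good hyperplane is often available.** The affine group acts transitively on ordered pairs of distinct points. For a uniform hyperplane, the indicators of two distinct points therefore have covariance $-q(1-q)/(|\mathcal X|-1)$. It follows that the average of $\theta(A_j)^2$ over $j$ is at most $4q^{-1}\sum_{x\notin\mathcal S}w_x^2$.

Let $p_x$ be the $P'$-probability of $x$. Since $|w_x|\le p_x$,
$$
E\sum_{x\notin\mathcal S}w_x^2\le\sum_x|w_x|\,p_x(1-p_x)^m\le\frac{E_{P'}|\Delta|}{m}\le\frac{2\epsilon}m .
$$
By Markov's inequality, the expected fraction of indices $j$ for which $A_j$ is not good is $O(\sqrt\epsilon)$.

In the coupled $P$-sample for fold 1, the number of matched pairs has mean tending to $1/36$ and second moment tending to $1/36+1/36^2$. A pair therefore exists with probability at least $1/37-o(1)$. The expected number of pairs in which the coupling alters a covariate is $O(\epsilon)$. Because fold 1 is independent of $\mathcal S$, the expected number whose hyperplane is not good is $O(\sqrt\epsilon)$. Thus, for small $\epsilon$ and large $n$, a good hyperplane is kept with probability at least $1/40$.

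On that event, either $k\ge k_0$, or a good hyperplane is chosen with probability at least $1/k_0$. Since $k_0q/2\ge\gamma/k_0=80\gamma^2$, inequalities (S9)–(S11) give the unconditional bound
$$
mE(T_3-\tau)^2\le1-\gamma^2+O(\epsilon^{1/4})+o(1).
$$

**Combining the folds.** The statistic $T_3$ uses folds 1 and 2 only through $\{V,\mathrm{sign}(S)\}$. For every function $u$ bounded by one, the coupling gives
$$
\big|E_{P'}[\sigma S\,u\{V,\mathrm{sign}(S)\}]\big|=O(\epsilon),
$$
because this expectation vanishes under $P$. Hence $E\{\sigma S\mid V,\mathrm{sign}(S)\}$ has variance $O(\epsilon)$. By conditioning and the Cauchy–Schwarz inequality,
$$
m\big|E\{(H_1+H_2-2\tau)(T_3-\tau)\}\big|=O(\sqrt\epsilon).
$$
Therefore, uniformly on $\mathcal G_n^\epsilon$,
$$
\mathcal R_n(T_n;P')\le1-\gamma^2/3+O(\epsilon^{1/4})+o(1).
$$

Finally, $q^{1/3}/160\le\gamma\le q^{1/3}/80$. Choose $\ell$ so large that $\gamma\le\beta$ and $\gamma^2/3>qc^2/4$, and then choose $\epsilon$ sufficiently small. Comparison with (S8) proves the strict inequality. The remaining inequality follows from Theorem 2 and the monotonicity of $\Pi$. ∎
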